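# SPDEs with space interactions in a random environment: when is uniform vaccination optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vaccination against an epidemic modelled by a linear stochastic heat equation on $\mathbb R^n$ with a space-mean interaction. The multiplicative noise is white in time and has a smooth, nonnegative, finite-range covariance in space. The criterion is the long-run expected logarithmic growth rate plus a quadratic cost per infected individual. We compare controls which depend on the space variable with controls which do not, excluding one value of the noise intensity when $n\ge3$. For $n\le3$, uniform vaccination is optimal at no price. For $n\ge4$, it is exactly optimal if the noise is weak and the price is high. More generally, apart from one borderline case, the alternative is decided by comparing a moment exponent of the uncontrolled equation with $1+4/n$. In weak disorder we also find the exact power with which the gain from targeting decays at high prices. Finally, we study small vaccination rates $\varepsilon$ in strong disorder, which always prevails for $n\le2$. Treating the hot spots, which on average hold almost all infected individuals, lowers the growth rate by only $o(\varepsilon)$. Treating a low-density region holding a vanishing fraction of them lowers it by $\varepsilon-o(\varepsilon)$.

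## 1 Introduction

This paper asks whether it pays to let a vaccination effort depend on position when the infected population follows a stochastic heat equation with *space interactions*. Such equations were proposed as models for epidemics by Agram, Hilbert, Makhlouf & Øksendal [1]. Let $B_r$ be the ball of radius $r>0$ about the origin, and put
$$\overline Y(t,x)=GY(t,x)=\frac1{|B_r|}\int_{B_r}Y(t,x+y)\,dy .$$
We assume that the density of infected individuals satisfies
$$\begin{cases}dY(t,x)=\big(\tfrac12\Delta Y(t,x)+\alpha\overline Y(t,x)-u(t,x)Y(t,x)\big)dt+\beta Y(t,x)\,W(dt,x),\\ Y(0,x)=\xi(x);\quad x\in\mathbb R^n .\end{cases}\tag{1.1}$$
Here $\alpha\ge0$, $\beta>0$, and $\xi$ is a bounded probability density with compact support.

In [1] the noise is a single Brownian motion. We let it vary in space:
$$W(t,x)=\int_0^t\!\!\int_{\mathbb R^n}\phi(x-y)\,\mathcal W(ds,dy).$$
Here $\mathcal W$ is space-time white noise with filtration $(\mathcal F_t)$, and $\phi\in C_c^\infty(\mathbb R^n)$ is even and nonnegative, with $\int\phi=1$. The spatial covariance is $R=\phi*\phi$.

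The set $\mathcal U$ of admissible controls consists of the predictable fields $u\ge0$ which are bounded on $[0,T]\times\mathbb R^n\times\Omega$ for each $T$. As in [1], $\overline{\mathcal U}$ denotes those which are independent of $x$. We write
$$|Y_t|=\int Y(t,x)\,dx,\qquad \mu_t(dx)=Y(t,x)\,dx/|Y_t|$$
for the size and the spatial distribution of the infected population.

**Example 1.1.** With constant terminal weight, the cost used in [1] is
$$\mathbb E\Big[\frac\rho2\int_0^T\langle Y_t,u_t^2\rangle\,dt+|Y_T|\Big],$$
where $\rho>0$ is the price of vaccination. Let $k$ solve $-k'=\alpha k-k^2/(2\rho)$ with $k(T)=1$. By the Itô formula for $k(t)|Y_t|$, the cost equals
$$k(0)+\frac\rho2\,\mathbb E\int_0^T\big\langle Y_t,(u_t-k(t)/\rho)^2\big\rangle\,dt .$$
Hence the optimal control is uniform in space and does not depend on the noise.

The expectation of $|Y_T|$, however, can be carried by very rare events. The usual measure of typical growth in a random environment is logarithmic, see e.g. [12]. We therefore put
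$$\lambda(u)=\limsup_{T\to\infty}\frac1T\,\mathbb E\log|Y_T|,\qquad J_\rho(u)=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\log|Y_T|+\frac\rho2\int_0^T\langle\mu_t,u_t^2\rangle\,dt\Big].$$
The running cost is that of [1], counted per infected individual. The best control in $\overline{\mathcal U}$ is $u\equiv1/\rho$, which improves on $u=0$ by $1/(2\rho)$.

**Problem 1.1.** Decide when the *gain from targeting*
$$\mathcal G(\rho)=\inf_{u\in\overline{\mathcal U}}J_\rho(u)-\inf_{u\in\mathcal U}J_\rho(u)$$
vanishes. When it does not, find how large it is and where the effort should go.

The answer involves one exponent. Let $M_t$ be $e^{-\alpha t}$ times the total mass of the uncontrolled solution started from a unit point mass. This is a positive martingale. Put
$$p^*=\sup\Big\{p\in[1,2]:\ \sup_t\mathbb EM_t^p<\infty\Big\},\qquad a=n(p^*-1).\tag{1.2}$$
We speak of *strong disorder* if $a=0$ and of *weak disorder* if $a>0$.

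We exclude one noise intensity, the second moment threshold $\beta_2$ defined in Section 3. It equals $0$ for $n\le2$, so nothing is excluded there. For $\beta\ne\beta_2$ we prove that either $a=0$ or $2\le a\le n$, and that the following holds.

| Regime | Occurs for example when | $\mathcal G(\rho)$ for large $\rho$ | Uniform vaccination is optimal |
|---|---|---|---|
| $a=0$ | $n\le2$, or $\beta$ is large | at least $\rho^{-1}(\log\rho)^c$, with $c>0$ | at no price |
| $2\le a<4$ | $n=3$, $\beta<\beta_2$ | $\rho^{-a/(4-a)+o(1)}$ | at no price |
| $a>4$, or $a=n=4$ | $n\ge4$, $\beta<\beta_2$ | $0$ | at all large prices |

In the remaining case $a=4<n$ we prove only that $\mathcal G$ decays faster than every power.

**Remark 1.2.** The number 4 has a simple origin. Noise lowers the logarithmic growth rate in proportion to the concentration of $\mu_t$. Confining the infection to a ball of radius $L$ takes an extra rate of order $L^{-2}$, which costs about $\rho L^{-4}$. In weak disorder the confinement lowers the growth rate by about $L^{-a}$. The harder task is to show that no adapted control does essentially better.

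For maximum principles for controlled SPDEs we refer to [1], Fuhrman, Hu & Tessitore [13] and Stannat & Wessels [22]. These give conditions for optimality on a finite horizon. Uniform and targeted vaccination in deterministic kernel models are compared by Delmas, Dronnier & Zitt [10]. The advice to remove small outlying foci of an invasion goes back to Moody & Mack [19], and the sensitivity of fronts to a cutoff at low density to Brunet & Derrida [5]. We know of no earlier solution of Problem 1.1, even for $\alpha=0$.

For $u=0$, equation (1.1) is a directed polymer model, and we borrow several ideas from that subject. On the lattice, exponential decay of $M_t$ for $n\le2$ is due to Comets & Vargas [8] and Lacoin [18]. Its exponential decay throughout strong disorder, and the bound $p^*\ge1+2/n$ in weak disorder, are due to Junk and Lacoin; see [16] and the references there. Hong, Xiong & Xu [14] treat the former question in continuous space. Point-to-point moment bounds were proved by Junk [15] and Junk & Lacoin [17]. The value $1+4/n$ also plays a special role in the study of critical moments in [23]. We need versions of some of these facts with the nonlocal term present, and we prove them, but we do not claim them as new phenomena. The new results are Theorems 4.1 and 5.1.

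The paper is organised as follows:

- In Section 2 we represent the solution of (1.1) and express the gain through the concentration of $\mu_t$.
- In Section 3 we prove the moment estimates needed for the uncontrolled equation.
- In Section 4 we state the classification above (Theorem 4.1) and prove it in weak disorder.
- In Section 5 we treat strong disorder. For small vaccination rates we show that the effort should go to the outskirts of the epidemic rather than to its hot spots (Theorem 5.1). This also completes the classification.

## 2 Solutions of SPDEs with space interactions, and their growth rate

Constants $c,C>0$ may depend on the model and on fixed exponents. They do not depend on $\rho$, on the control, or on the measures $\mu,\nu$ below. We write $\|\cdot\|_p$ for the norm in $L^p(\Omega)$, and
$$\operatorname{Av}_T\psi=\frac1T\,\mathbb E\int_0^T\psi_t\,dt .$$

A *unit cube* is a set $Q=z+[0,1)^n$ with $z\in\mathbb Z^n$. Let $\mathcal P_0$ be the set of probability measures carried by a single unit cube. For a finite positive measure $\nu$, let $\nu^z$ be its translate by $z$, and put
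$$|\nu|_p=\|\phi*\nu\|_{L^p(\mathbb R^n)} .$$
Then $|\nu|:=|\nu|_1$ is the total mass, and $|\nu|_2^2=\langle\nu,R*\nu\rangle$. The quantity $|\nu|_p$ is comparable to the $\ell^p$ norm of $(\nu(Q))_Q$. In particular, $|\nu|_p\le C|\nu|_q$ for $q\le p$.

Let $X$ be the symmetric Lévy process with generator $\mathcal L=\frac12\Delta+\alpha(G-I)$, independent of the noise. We denote its law by $\mathbf P_x$ or $\mathbf P_\nu$, and its transition density by $\kappa_t$. Since $X$ is a Brownian motion plus a compound Poisson process with bounded jumps,
$$\kappa_t\le Ct^{-n/2},\qquad \mathbf E_0e^{\theta|X_t|}\le Ce^{C\theta^2t}\ \ (0\le\theta\le1),\qquad \kappa_1(\cdot-z)\le e^{C(1+|z|^2)}\kappa_2 .\tag{2.1}$$
For the last bound, compare the Gaussian factors directly, and note that the compound Poisson law at time 1 is at most $e^\alpha$ times that at time 2.

Define
$$\mathcal E_{s,t}=\exp\Big(\beta\int_s^tW(ds',X_{s'})-\tfrac12\beta^2R(0)(t-s)\Big),\qquad \langle Z_{s,t}\nu,\psi\rangle=\int\nu(dx)\,\mathbf E\big[\mathcal E_{s,t}\psi(X_t)\mid X_s=x\big].$$
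We write $\mathcal E_t=\mathcal E_{0,t}$, $Z_t=Z_{0,t}$ and $M_t(\nu)=|Z_t\nu|$, so that $M_t=M_t(\delta_0)$. The process $M_t(\nu)$ is a continuous martingale with bracket $\beta^2\int_0^t|Z_s\nu|_2^2\,ds$.

Equation (1.1) has Lipschitz coefficients in $L^2(\mathbb R^n)$. By the Itô formula, its unique solution is
$$\langle Y_t,\psi\rangle=e^{\alpha t}\,\mathbf E_\xi\Big[\mathcal E_t\,e^{-\int_0^tu(s,X_s)ds}\,\psi(X_t)\Big],\tag{2.2}$$
and
$$\frac1T\,\mathbb E\log|Y_T|=\alpha-\operatorname{Av}_T\Big(\langle\mu,u\rangle+\frac{\beta^2}2|\mu|_2^2\Big).\tag{2.3}$$
If $u$ takes its values in an interval of length $\varepsilon$, then (2.2) gives, for $s\le t$,
$$e^{-\varepsilon(t-s)}\frac{Z_{s,t}\mu_s}{|Z_{s,t}\mu_s|}\le\mu_t\le e^{\varepsilon(t-s)}\frac{Z_{s,t}\mu_s}{|Z_{s,t}\mu_s|}.\tag{2.4}$$

Put $h_t(\nu)=\mathbb E\log M_t(\nu)$. This is increasing and translation invariant in $\nu$, and $h_t(c\nu)=\log c+h_t(\nu)$. For a probability measure $\nu$, Jensen's inequality and the Itô formula give
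$$\mathbb EM_t(\nu)^k\le\mathbb EM_t^k\le e^{C_kt}\quad(k\ge1\text{ or }k\le0),\tag{2.5}$$
$$h_t(\delta_0)\le h_t(\nu)=-\frac{\beta^2}2\,\mathbb E\int_0^t\frac{|Z_s\nu|_2^2}{|Z_s\nu|^2}\,ds .\tag{2.6}$$
In particular, $h_t(\nu)$ is nonincreasing in $t$.

**Lemma 2.1.**

(i) *For $t\ge1$ we have $h_t(\nu+\nu^z)\le h_t(\nu)+C(1+|z|^2)$.*

(ii) *The limit $f=\lim_th_t(\delta_0)/t\le0$ exists and equals $\lim_th_t(\xi)/t$. Thus $\lambda(0)=\alpha+f$.*

(iii) *For $1\le p\le2$ and $\nu\in\mathcal P_0$ we have $\|M_t(\nu)\|_p\ge c\|M_t\|_p$.*

*Proof.* Write $M_{s+t}(\nu)=\mathbf E_\nu[\mathcal E_sF(X_s)]$, where $F(x)=|Z_{s,s+t}\delta_x|$ is independent of $\mathcal F_s$, and condition on $F$. We use Jensen's inequality for the noise on $[0,s]$, and Jensen's or Minkowski's inequality for the path measure proportional to $F(X_s)\,d\mathbf P_\nu$. This gives
$$h_t(\kappa_s*\nu)-Cs\le h_{s+t}(\nu)\le h_t(\kappa_s*\nu),$$
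$$\|M_t(\kappa_s*\nu)\|_p\le\|M_{s+t}(\nu)\|_p\le e^{Cs}\|M_t(\kappa_s*\nu)\|_p .$$
Suppose now that $\kappa_1*\nu'\le D\,\kappa_2*\nu$ for a number $D$. Then
$$h_t(\nu')\le\log D+h_{t+1}(\nu)+C\le\log D+h_t(\nu)+C\qquad(t\ge1),$$
and, using (2.5) in the last step,
$$\|M_t(\nu')\|_p\le\|M_{t+1}(\nu')\|_p\le CD\|M_{t+2}(\nu)\|_p\le CD\|M_t(\nu)\|_p .$$

By (2.1) we may take $\nu'=\nu+\nu^z$, which gives (i). Taking for $\nu'$ a point mass in the cube which carries $\nu$ gives (iii). Taking $(\nu',\nu)=(\xi,\delta_0)$ gives $0\le h_t(\xi)-h_t(\delta_0)\le C$. Finally, by (2.6),
$$h_{t+s}(\delta_0)=\mathbb Eh_s(Z_t\delta_0)\ge h_t(\delta_0)+h_s(\delta_0),$$
so (ii) follows by superadditivity. $\square$

Controls in $\overline{\mathcal U}$ do not change $\mu_t$. Hence $\inf_{\overline{\mathcal U}}J_\rho=\alpha+f-1/(2\rho)$. For a general control write $u=1/\rho+v$. Completing the square and using (2.3), we get
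$$\mathcal G(\rho)=f+\sup_{v\ge-1/\rho}\ \liminf_{T\to\infty}\operatorname{Av}_T\Big(\frac{\beta^2}2|\mu|_2^2-\frac\rho2\langle\mu,v^2\rangle\Big).\tag{2.7}$$
Here $\mu$ depends only on $v$. Consequently $\mathcal G$ is nonincreasing in $\rho$.

We also use standard facts from Malliavin calculus, for which we refer to [20]. Let $d\mathbf Q=\mathcal E_T\,d\mathbf P_\nu/M_T(\nu)$. This is the law of the ancestral line of an individual sampled at time $T$. Then
$$D_{t,x}\log M_T(\nu)=\beta\,\mathbf Q[\phi(X_t-x)],\qquad t\le T.\tag{2.8}$$
For each $t$ this has squared $L^2(dx)$ norm at most $\beta^2R(0)$. By the Clark–Ocone formula it follows that
$$\mathbb EM_T(\nu)^\theta\le\exp\big(\theta h_T(\nu)+C\theta^2T\big).\tag{2.9}$$

## 3 The uncontrolled equation and its moments

### 3.1 The second moment

Let $\mathcal A=2\mathcal L+\beta^2R$, where $R$ acts by multiplication. The difference of two independent copies of $X$ has generator $2\mathcal L$. Therefore, for bounded $g$,
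$$\mathbb E\langle Z_t\nu,g*Z_t\nu\rangle=\langle\nu,(e^{t\mathcal A}g)*\nu\rangle .\tag{3.1}$$
Define
$$\beta_2=\sup\{\beta\ge0:\ 2\mathcal L+\beta^2R\le0\text{ on }L^2(\mathbb R^n)\}.$$
The quadratic form of $-2\mathcal L$ lies between $\int|\nabla\psi|^2$ and $C\int|\nabla\psi|^2$. So, as for the Laplacian, $\beta_2=0$ if $n\le2$, and $0<\beta_2<\infty$ if $n\ge3$.

By (2.5), $\log\mathbb EM_t^p$ is subadditive in $t$ for $p\ge1$. Hence
$$\gamma(p)=\lim_{t\to\infty}\frac1t\log\mathbb EM_t^p$$
exists. It is finite, nonnegative and convex.

**Lemma 3.1.**

(i) *If $\beta<\beta_2$, then $\sup_t\mathbb EM_t^2<\infty$, and for $1\le s\le\infty$,*
$$\|e^{t\mathcal A}R\|_{L^s}\le C(1+t)^{-\frac n2(1-1/s)} .$$

(ii) *If $\beta>\beta_2$, there are $\theta_0>0$ and an even, strictly positive $g\in C_b^2$ with $\mathcal Ag=\theta_0g$ and $\sum_Q\sup_Qg<\infty$. Moreover, $p^*<2$.*

*Proof.* (i) As quadratic forms, $-\mathcal A\ge(1-\beta^2/\beta_2^2)(-2\mathcal L)$. Thus $-\mathcal A$ dominates both $cR$ and $-c\Delta$. By (3.1) and the spectral theorem,
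$$\mathbb EM_t(\phi)^2-1=\beta^2\int_0^t\langle R,e^{s\mathcal A}R\rangle\,ds\le\beta^2\sup_\psi\big(2\langle R,\psi\rangle+\langle\psi,\mathcal A\psi\rangle\big)\le\beta^2\sup_\psi\int R\,(2\psi-c\psi^2)\le C.$$
Lemma 2.1(iii) now gives $\sup_t\mathbb EM_t^2<\infty$.

It follows that $e^{t\mathcal A}1(x)=\mathbb E[M_t(\delta_x)M_t]\le C$. So the symmetric semigroup $e^{t\mathcal A}$ is uniformly bounded on $L^\infty$ and on $L^1$. For $\psi_t=e^{t\mathcal A}\psi$ with $\|\psi\|_{L^1}=1$, Nash's inequality gives
$$\frac d{dt}\|\psi_t\|_{L^2}^2\le-c\|\psi_t\|_{L^2}^{2+4/n}.$$
Hence $\|e^{t\mathcal A}\|_{L^1\to L^2}\le Ct^{-n/4}$, and by duality $\|e^{t\mathcal A}\|_{L^1\to L^\infty}\le Ct^{-n/2}$. The claim follows by interpolation.

(ii) The potential $R$ is a relatively compact perturbation of $2\mathcal L$. So the top $\theta_0>0$ of the spectrum is an eigenvalue. Its eigenfunction $g$ is smooth and can be chosen nonnegative and even. We have
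$$g=\beta^2(\theta_0-2\mathcal L)^{-1}(Rg).$$
This is the convolution of $Rg\in C_c^\infty$ with a finite positive measure of full support, which gives the stated properties. By (3.1), $\gamma(2)\ge\theta_0$. By continuity $\gamma(p)>0$ for some $p<2$, so $p^*<2$. $\square$

### 3.2 Beyond the second moment threshold

The next three lemmas follow the route of [16]. The use of a quadratic functional of the solution goes back to Carmona & Hu [6], and an eigenfunction is used for this purpose in [14].

**Lemma 3.2.** *If $\beta>\beta_2$ and $p^*<p\le2$, then $\gamma(p)>0$.*

*Proof.* Suppose that $\gamma(p)=0$. Write $Z_t$ for $Z_t\delta_0$, and put $Z^*=\sup_{t\in\mathbb Q_+}\max_QZ_t(Q)$.

Fix $y>0$ and a finite set of times in $[0,T]$. Let $E$ be the event that some unit cube has mass greater than $y$ at one of these times. At the first such time, keep only the mass in that cube. Since $\mathbb EM_t^p$ is nondecreasing, Lemma 2.1(iii) gives
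$$\mathbb EM_{T+t}^p\ge c\,y^p\,\mathbb P(E)\,\mathbb EM_t^p\qquad\text{for all }t .$$
As $\gamma(p)=0$, this forces $cy^p\mathbb P(E)\le1$. Hence $\mathbb P(Z^*>y)\le Cy^{-p}$. Fix $q\in(p^*,p)$. Then $Z^*\in L^q(\Omega)$.

Let $g$ be as in Lemma 3.1(ii), and put
$$\Xi_t=\langle Z_t,g*Z_t\rangle,\qquad I_T=\int_0^T|Z_t|_2^2\,dt .$$
We have $g*Z_t\le CZ^*$ for rational $t$, and by continuity for all $t$. The Itô formula gives $d\Xi_t=\theta_0\Xi_t\,dt+dN_t$, where $N$ is a continuous martingale with
$$\langle N\rangle_T=4\beta^2\int_0^T|(g*Z_t)Z_t|_2^2\,dt\le C(Z^*)^2I_T .$$
Since $R\le Cg$,
$$I_T\le C\int_0^T\Xi_t\,dt\le C(\Xi_T+|N_T|)\le C(Z^*M_T+|N_T|).$$

The Burkholder–Davis–Gundy (BDG) inequality gives $\mathbb EM_T^q\le C(1+\mathbb EI_T^{q/2})$. Applying it also to $N$, with exponent $q/2$, and then using the Cauchy–Schwarz inequality, we get
$$\mathbb EI_T^{q/2}\le C\big(\mathbb E(Z^*)^q\big)^{1/2}\big(1+\mathbb EI_T^{q/2}\big)^{1/2}.$$
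The left side is finite by (2.5), and is therefore bounded in $T$. So $M$ is bounded in $L^q$, which contradicts $q>p^*$. $\square$

The following estimate measures the growth that a confined population loses to the noise.

**Lemma 3.3.** *Let $\beta>\beta_2$ and $p^*<p\le2$. If $L\ge2$, $s\ge C\log L$, and $\mu$ is a probability measure with $\mu(B_L)\ge\frac12$, then*
$$-h_s(\mu)\ge cL^{-n(p-1)} .$$

*Proof.* Fix $q\in(p^*,p)$. For $\nu\in\mathcal P_0$ put $\zeta_t=\max_QZ_t\nu(Q)$. We may assume that $\nu$ is carried by the cube at the origin. For $t\ge1$,
$$M_t(\nu)\le Ct^{2n}\zeta_t+Z_t\nu(B_{t^2}^c).$$
By Minkowski's inequality and (2.1), the last term has $L^2(\Omega)$ norm at most $Ce^{Ct-t^2}$. Lemmas 2.1(iii) and 3.2 therefore show that $\|\zeta_t\|_q\to\infty$, uniformly in $\nu$. Fix $t_0$ such that
$$\mathbb E\zeta_{t_0}^q>2^q+\frac q{p-q}+1\qquad\text{for all }\nu\in\mathcal P_0 .$$

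By (2.5), $\mathbb E\zeta_{t_0}^3\le C$. So there is $y_0>2$, independent of $\nu$, such that the range $y>y_0$ contributes at most 1 to
$$\mathbb E\zeta_{t_0}^q=\int_0^\infty qy^{q-1}\,\mathbb P(\zeta_{t_0}\ge y)\,dy .$$
Consequently, for each $\nu\in\mathcal P_0$ there is $y\in[2,y_0]$ with $\mathbb P(\zeta_{t_0}\ge y)\ge y^{-p}$.

We claim that for all $\nu\in\mathcal P_0$ and $k\ge0$,
$$\mathbb P\Big(\max_{0\le j\le k}M_{jt_0}(\nu)\ge U\Big)\ge(y_0U)^{-p}\qquad\text{if }1/y_0\le U\le2^k .$$
This is trivial for $U\le1$. For $U>1$ we use induction on $k$. On $\{\zeta_{t_0}\ge y\}$, keep only the mass in the best cube, and apply the hypothesis with $U/y$. This gives the lower bound $y^{-p}(y_0U/y)^{-p}$, as claimed.

Applying the claim at level $2U$, together with Doob's inequality for $(M(\nu)-U)_+$, we obtain
$$\mathbb E(M_s(\nu)-U)_+\ge cU^{1-p}\qquad(U\ge2,\ s\ge C\log U).\tag{3.2}$$

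Let $N\le CL^n$ be the number of unit cubes meeting $B_L$. The cubes with $\mu(Q)\ge1/(4N)$ have total mass at least $\frac14$. Now $x-1-\log x\ge\frac12(x-2)_+$, and the right side is superadditive on $[0,\infty)$. Since $\mathbb EM_s(\mu)=1$, summing over these cubes gives
$$-h_s(\mu)\ge\tfrac12\,\mathbb E(M_s(\mu)-2)_+\ge\tfrac12\sum_Q\mu(Q)\,\mathbb E\big(M_s(\mu(\cdot\mid Q))-8N\big)_+ .$$
By (3.2) this is at least $cN^{1-p}$. $\square$

**Lemma 3.4.** *If $\beta\ne\beta_2$ and $p^*=1$, then $f<0$.*

*Proof.* By Lemma 3.1(i), $\beta>\beta_2$. Let $\nu\in\mathcal P_0$ be carried by the cube at the origin, let $t$ be large, and put $L=t^2$. Write $\mu_{t'}=Z_{t'}\nu/M_{t'}(\nu)$. By (2.1), (2.5) and the Cauchy–Schwarz inequality, for $t'\le t$,
$$\mathbb P\big(\mu_{t'}(B_L)<\tfrac12\big)\le2\,\mathbb E\mu_{t'}(B_L^c)\le Ce^{Ct-t^2}\le\tfrac12 .$$
Lemma 3.3, with $p=1+1/(8n)$ and $s=C\log L$, gives
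$$h_{t'+s}(\nu)-h_{t'}(\nu)=\mathbb Eh_s(\mu_{t'})\le-ct^{-1/4}.$$
Summing over consecutive intervals, we get $h_t(\nu)\le-t^{2/3}$ for large $t$.

We finish by the fractional moment method of [8]. Put $\theta=t^{-1/2}$. Use (2.9) for the cubes meeting $B_L$ and Jensen's inequality for the others:
$$\sum_Q\mathbb E\,Z_t\nu(Q)^\theta\le Ct^{2n}e^{-t^{1/6}}+\sum_{Q\cap B_L=\emptyset}\mathbf P_\nu(X_t\in Q)^\theta .$$
By (2.1) the right side is at most $\frac12$ for some fixed $t$, uniformly in $\nu$. Iterating, and using the subadditivity of $x\mapsto x^\theta$, we get $\mathbb EM_{kt}^\theta\le2^{-k}$. Hence $f\le-(\log2)/(\theta t)$. $\square$

### 3.3 Weak disorder

We recall Ehrhard's inequality [11]. Let $\mathsf g$ be the standard Gaussian measure on $\mathbb R^N$ and $\Psi$ the standard normal distribution function. For nonempty convex sets $A,B$ and $0<\theta<1$,
$$\Psi^{-1}\big(\mathsf g(\theta A+(1-\theta)B)\big)\ge\theta\,\Psi^{-1}(\mathsf g(A))+(1-\theta)\,\Psi^{-1}(\mathsf g(B)).$$
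We use it to bound lower tails, as in Paouris & Valettas [21].

**Lemma 3.5.** *Let $p^*>1$, $c_0>0$ and $k>0$. There is $C$ such that*
$$\mathbb E\Big[\big(\mathbf E_x[\mathcal E_t\mathbf 1_{\mathcal B}]\big)^{-k}\Big]\le C$$
*for all $t$, $x$ and all deterministic sets of paths $\mathcal B$ with $\mathbf P_x(\mathcal B)\ge c_0$. In particular, $\sup_t\mathbb EM_t^{-k}<\infty$ and $f=0$.*

*Proof.* Let $V_N$ be the conditional expectation of $\mathbf E_x[\mathcal E_t\mathbf 1_{\mathcal B}]$ given the first $N$ coordinates of the white noise in an orthonormal basis. It is a mixture of exponentials of affine functions, so $\log V_N$ is convex on $\mathbb R^N$.

We have $c_0\le\mathbb EV_N\le1$, and $\|V_N\|_p\le C$ for some $p>1$. The Paley–Zygmund and Markov inequalities give a constant $c_1\in(0,1)$ with
$$\mathbb P(V_N\le c_0/2)\le1-c_1,\qquad\mathbb P(V_N\le2/c_1)\ge1-c_1/2 .$$
By Ehrhard's inequality, $y\mapsto\Psi^{-1}(\mathbb P(\log V_N\le y))$ is concave. The two bounds above force its slope to be at least $c>0$ to the left of $\log(c_0/2)$. Thus $\log V_N$ has a Gaussian lower tail, uniformly in $N,t,x$ and $\mathcal B$. Let $N\to\infty$ and use Fatou's lemma. $\square$

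The next lemma says that $Z_t$ spreads mass almost as fast as the heat semigroup. It is a weak substitute for the lattice bounds of [15, 17]. The comparison of brackets in the proof is in the spirit of Comets & Yoshida [9].

**Lemma 3.6.** *Let $1<p<p^*$, $1\le q\le p$ and $\eta>0$. Then*
$$\mathcal N_t(\nu):=\big(\mathbb E|Z_t\nu|_p^p\big)^{1/p}\le C(1+t)^{\eta-\frac n2(\frac1q-\frac1p)}\,|\nu|_q .\tag{3.3}$$
*If $\beta<\beta_2$, this also holds with $p=2$ and $\eta=0$.*

*Proof.* Let $k_t(y)$ be the $L^p(\Omega)$ norm of the density of $Z_t\delta_0$ at $y$. By Minkowski's inequality,
$$k_t\le e^{Ct}\kappa_t,\qquad\mathcal N_t(\nu)\le\|k_t*\phi*\nu\|_{L^p}.\tag{3.4}$$
This proves (3.3) for $t\le1$, since $|\nu|_p\le C|\nu|_q$.

Put $m(t)=\sum_D|D|\sup_Dk_t$, where $D$ runs over the cubes of the grid of mesh $\sqrt t$. Then $\|k_t\|_{L^s}\le m(t)\,t^{-\frac n2(1-1/s)}$. By Young's inequality it suffices to show that $m(t)\le Ct^\eta$ for $t\ge1$. Note that $m(t)\le Ce^{Ct}$, because $\kappa_t$ is a mixture of translates of the Gaussian kernel.

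Fix $\Lambda\ge2$, let $s\ge1$, and put $t=(\Lambda^2-1)s$. Apply Minkowski's inequality to the noise on $[0,s]$, and reverse time on $[s,s+t]$. This gives
$$k_{s+t}(y)\le\big\|\mathbf E_y[\mathcal E_tk_s(X_t)]\big\|_p\le\sum_D\Big(\sup_Dk_s\Big)\chi_D(y),\qquad\chi_D(y)=\big\|\mathbf E_y[\mathcal E_t\mathbf 1_D(X_t)]\big\|_p ,$$
where the cubes $D$ have side $\sqrt s$. We bound $\chi_D$ in two ways.

First, since $R\ge0$, the bracket of the martingale $t'\mapsto\mathbf E_y[\mathcal E_{t'}\mathbf 1_D(X_t)]$ grows no faster than that of $M_{t'}(\delta_y)$. By the BDG inequalities and (2.1),
$$\chi_D(y)\le\big\|\mathbf E_y[\mathcal E_{t/2}\mathbf 1_D(X_t)]\big\|_p+C\|M_t-M_{t/2}\|_p\le C|D|t^{-n/2}+C\|M_t-M_{t/2}\|_p .$$
As $M$ converges in $L^p$, this is at most $C\Lambda^{-n}$ once $s$ exceeds some $s_0(\Lambda)$.

Second, interpolate between $L^1(\Omega)$ and $L^{p_1}(\Omega)$, where $p<p_1<p^*$. By (2.1),
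$$\chi_D(y)\le C\,\mathbf P_y(X_t\in D)^c\le C\exp\big(-c\operatorname{dist}(y,D)/\sqrt t\big).$$

Combining the two bounds, we get for $s\ge s_0(\Lambda)$
$$m(\Lambda^2s)\le Cm(s)\,\Lambda^n\sum_{j\in\mathbb Z^n}\min(\Lambda^{-n},e^{-c|j|})\le C(\log\Lambda)^n\,m(s),$$
with $C$ independent of $\Lambda$. Choose $\Lambda$ with $C(\log\Lambda)^n\le\Lambda^{2\eta}$ and iterate. This proves (3.3).

Finally, let $\beta<\beta_2$, $p=2$ and $t\ge1$. The kernel of $e^{\mathcal A}$ is at most $C$ times that of $e^{2\mathcal L}$. Hence (3.1) and Young's inequality give
$$\mathbb E|Z_t\nu|_2^2\le C\big\langle\kappa_1*\nu,(e^{(t-1)\mathcal A}R)*\kappa_1*\nu\big\rangle\le C\|e^{(t-1)\mathcal A}R\|_{L^s}\|\kappa_1*\nu\|_{L^q}^2,\qquad\frac1s=2-\frac2q .$$
By (2.1), $\kappa_1\le C\kappa_2*\phi$, so $\|\kappa_1*\nu\|_{L^q}\le C|\nu|_q$. Now apply Lemma 3.1(i). $\square$

## 4 The optimization problem

We can now state the answer to Problem 1.1. Recall the exponent $a$ from (1.2).

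**Theorem 4.1 (The gain from targeting).** *Assume that $\beta\ne\beta_2$. Then either $a=0$ and $f<0$, or $2\le a\le n$ and $f=0$. The first case holds if $n\le2$ or if $\beta$ is large. We have $a=n$ if and only if $\beta<\beta_2$. Moreover:*

(i) *If $a=0$, there is $c>0$ such that $\mathcal G(\rho)\ge\rho^{-1}(\log\rho)^c$ for large $\rho$.*

(ii) *If $2\le a<4$, then*
$$\lim_{\rho\to\infty}\frac{\log\mathcal G(\rho)}{\log\rho}=-\frac a{4-a}.$$

(iii) *If $a>4$, or if $a=n=4$, then for all large $\rho$ the constant control $u\equiv1/\rho$ is optimal in $\mathcal U$.*

(iv) *If $a=4<n$, then $\mathcal G(\rho)=O(\rho^{-N})$ as $\rho\to\infty$, for every $N$.*

*In cases (i) and (ii), $\mathcal G(\rho)>0$ for every $\rho>0$.*

In Sections 4.1 and 4.2 we assume that $\beta\ne\beta_2$ and $p^*>1$, so that $f=0$. We write $u=1/\rho+v$ and $\nu_t=e^{(1/\rho-\alpha)t}Y_t$. Then $\mu_t=\nu_t/|\nu_t|$, and
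$$\langle\nu_t,\psi\rangle=\mathbf E_\xi\Big[\mathcal E_t\,e^{-\int_0^tv(s,X_s)ds}\,\psi(X_t)\Big].\tag{4.1}$$

### 4.1 A confining control

**Lemma 4.2.** *We have $a\ge2$. If $a<b<4$, then $\mathcal G(\rho)\ge c\rho^{-b/(4-b)}$ for large $\rho$.*

*Proof.* Let $L$ be large and take $v=KL^{-2}\mathbf 1_{B_L^c}$, with $K$ to be chosen. Let $\mathcal B$ be the set of paths which stay in $B_L$ during $[0,L^2]$ and end in $B_{L/2}$. By the invariance principle, $\mathbf P_x(\mathcal B)\ge c_0$ for $x\in B_{L/2}$. Lemma 3.5 gives
$$\mathbb E\log\mathbf E_x[\mathcal E_{L^2}\mathbf 1_{\mathcal B}]\ge-C_1\qquad(x\in B_{L/2}),$$
with $C_1>0$ independent of $L$.

In (4.1), keep only the paths which behave in this way on each of $k$ successive intervals of length $L^2$. The field $v$ vanishes along them. Jensen's inequality on each interval gives $\mathbb E\log|\nu_{kL^2}|\ge-C_1k$. By (2.3),
$$\limsup_{T\to\infty}\operatorname{Av}_T\Big(KL^{-2}\mu(B_L^c)+\frac{\beta^2}2|\mu|_2^2\Big)\le C_1L^{-2}.\tag{4.2}$$
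Take $K=8C_1$. By Markov's inequality, $\liminf_T\operatorname{Av}_T\mathbf 1\{\mu(B_L)\ge\frac12\}\ge\frac34$.

We claim that for every $b>a$ and all large $L$,
$$\liminf_{T\to\infty}\operatorname{Av}_T|\mu|_2^2\ge L^{-b}.\tag{4.3}$$
If $\beta<\beta_2$, then $a=n$. In this case (4.3) holds because $\mu(B_L)\ge\frac12$ implies $|\mu|_2^2\ge cL^{-n}$, by the Cauchy–Schwarz inequality.

If $\beta>\beta_2$, choose $p\in(p^*,2]$ with $n(p-1)<b$, and let $s=C\log L$ be as in Lemma 3.3. For large $L$ we have $KL^{-2}s\le1$. So (2.4) and (2.6) give
$$\mathbb E\Big[\int_t^{t+s}|\mu_{t'}|_2^2\,dt'\,\Big|\,\mathcal F_t\Big]\ge-c\,h_s(\mu_t)\ge cL^{-n(p-1)}\,\mathbf 1\{\mu_t(B_L)\ge\tfrac12\}.$$
Averaging over $t$ proves (4.3).

Comparing (4.2) with (4.3) shows that every $b>a$ satisfies $b\ge2$. Hence $a\ge2$. Finally, (2.7) and (4.3) give
$$\mathcal G(\rho)\ge\frac{\beta^2}2L^{-b}-\frac\rho2K^2L^{-4}.$$
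If $b<4$, choose $L^{4-b}=2K^2\rho/\beta^2$. $\square$

### 4.2 A bound valid for all controls

We now show that no control can concentrate the population more cheaply. We use the product of an increasing and a decreasing functional of the state. The product does not depend on the total mass, and the cross-variation of its two factors has a sign.

Fix $p$ and $\eta$ as in Lemma 3.6, and define
$$F_t^+(\nu)=\mathbb E|Z_t\nu|_p^p,\qquad F_t^-(\nu)=\mathbb E|Z_t\nu|^{-p}.$$
These are homogeneous of degrees $p$ and $-p$. For bounded $v$, let $\partial F_t^\pm(\nu;v)$ be the derivative of $F_t^\pm$ at $\nu$ in the direction $v\nu$.

**Lemma 4.3.** *For each $t$, the processes*
$$N_s^\pm=F^\pm_{t-s}(\nu_s)+\int_0^s\partial F^\pm_{t-s'}(\nu_{s'};v_{s'})\,ds',\qquad0\le s\le t,$$
*are square integrable martingales. In their representation as integrals against $\mathcal W$, the integrand of $N^+$ is nonnegative and that of $N^-$ is nonpositive.*

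*Proof.* All terms are square integrable by (2.5), since $v$ is bounded on $[0,t]$. By (4.1),
$$Z_{s,t}\nu_s=Z_t\nu_0-\int_0^sZ_{s',t}(v_{s'}\nu_{s'})\,ds'.$$
Apply the ordinary chain rule to $s\mapsto F_0^\pm(Z_{s,t}\nu_s)$. Given $\mathcal F_s$, this function has conditional expectation $F^\pm_{t-s}(\nu_s)$, and its derivative has conditional expectation $-\partial F^\pm_{t-s}(\nu_s;v_s)$. The martingale property follows.

Next, $\nu_{s+\delta}$ lies between $e^{-\delta\sup|v|}Z_{s,s+\delta}\nu_s$ and $e^{\delta\sup|v|}Z_{s,s+\delta}\nu_s$. By monotonicity and homogeneity, $N^\pm_{s+\delta}-N^\pm_s$ therefore differs by $O(\delta)$ in $L^2(\Omega)$ from the martingale difference
$$F^\pm_{t-s-\delta}(Z_{s,s+\delta}\nu_s)-F^\pm_{t-s}(\nu_s).$$
Since $\phi\ge0$, the measure $Z_{s,s+\delta}\nu_s$ has a nonnegative Malliavin derivative on $(s,s+\delta]$. As $F^+$ is increasing and $F^-$ is decreasing, the Clark–Ocone integrand of this difference has the asserted sign.

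Sum over a partition of mesh $\delta$. The errors are orthogonal, so their sum is $O(\sqrt\delta)$ in $L^2(\Omega)$. By the Itô isometry, the sign is preserved as $\delta\to0$. $\square$

Put $y(t)=(1+t)^{-n(p-1)/2}$. For $\tau\ge1$, let $\Gamma(\tau)$ be the smallest number such that
$$\int_0^\tau(1+t)^{p\eta}\,y(t)^{\frac1{2p}}\,\big(w\wedge y(t)\big)^{1-\frac1{2p}}\,dt\le\Gamma(\tau)\sqrt w\qquad\text{for all }w>0.\tag{4.4}$$

**Lemma 4.4.** *For every admissible control and all $T\ge\tau\ge1$,*
$$\operatorname{Av}_T|\mu|_2^2\le C\,\Gamma(\tau)^2\Big(\tau^{-2}+\operatorname{Av}_T\langle\mu,v^2\rangle\Big)+\frac{C\tau}T .$$

*Proof.* Let $\mu$ be a probability measure, and put $w=|\mu|_p^p$ and $\sigma^2=\langle\mu,v^2\rangle$. Let $\frac1q=\frac12+\frac1{2p}$. Since $\phi*(|v|\mu)\le(\phi*(v^2\mu))^{1/2}(\phi*\mu)^{1/2}$, Hölder's inequality gives
$$\big|\,|v|\mu\,\big|_1\le\sigma,\qquad\big|\,|v|\mu\,\big|_q\le\sigma w^{\frac1{2p}} .$$
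Apply (3.3) to $\mu$ with exponents $1$ and $p$, and to $|v|\mu$ with exponents $1$ and $q$. Writing $y=y(t)$, we get
$$\mathcal N_t(\mu)\le C(1+t)^\eta(w\wedge y)^{\frac1p},\qquad\mathcal N_t(|v|\mu)\le C(1+t)^\eta\,\sigma\,y^{\frac1{2p}}(w\wedge y)^{\frac1{2p}} .$$
By Hölder's inequality, $|\partial F_t^+(\mu;v)|\le p\,\mathcal N_t(\mu)^{p-1}\mathcal N_t(|v|\mu)$. Hence (4.4) gives, with $\Gamma=\Gamma(\tau)$,
$$\int_0^\tau F_t^+(\mu)\,dt\le C\Gamma\sqrt w,\qquad\int_0^\tau|\partial F_t^+(\mu;v)|\,dt\le C\Gamma\sigma\sqrt w .\tag{4.5}$$
Also, $\|M_t(|v|\mu)\|_p\le C\sigma$. By Jensen's and Hölder's inequalities, (2.5) and Lemma 3.5,
$$1\le F_t^-(\mu)\le C,\qquad|\partial F_t^-(\mu;v)|\le p\,\mathbb E\big[M_t(|v|\mu)\,M_t(\mu)^{-p-1}\big]\le C\sigma .\tag{4.6}$$

For $0\le s\le\tau$ define
$$\Phi_s=\int_s^\tau F^+_{t-s}(\nu_s)\,dt,\qquad U_s=F^-_{\tau-s}(\nu_s).$$
By Lemma 4.3 and the stochastic Fubini theorem, the drifts of $\Phi$ and $U$ are, respectively,
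$$-|\nu_s|_p^p-\int_s^\tau\partial F^+_{t-s}(\nu_s;v_s)\,dt\qquad\text{and}\qquad-\partial F^-_{\tau-s}(\nu_s;v_s).$$
Their martingale integrands have opposite signs, so $d\langle\Phi,U\rangle\le0$.

Apply the Itô formula to $\Phi U$, and note that $\Phi_\tau=0$. The powers of $|\nu_s|$ cancel in each term. Let $w_s$ and $\sigma_s$ be the quantities above for $\mu_s$ and $v_s$. Then (4.5) and (4.6) give
$$\mathbb E\int_0^\tau w_s\,ds\le C\Gamma\Big(\sqrt{w_0}+\mathbb E\int_0^\tau\sigma_s\sqrt{w_s}\,ds\Big).$$

No property of the initial measure was used. So the same bound holds on each interval $[t,t+\tau]$, conditionally on $\mathcal F_t$. Take expectations, integrate over $t\in[0,T-\tau]$, and divide by $\tau T$. Since $w_s\le C$, the Cauchy–Schwarz inequality gives
$$\operatorname{Av}_Tw\le C\Gamma\,(\operatorname{Av}_Tw)^{1/2}\Big(\tau^{-1}+(\operatorname{Av}_T\sigma^2)^{1/2}\Big)+\frac{C\tau}T .$$
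By Young's inequality, $\operatorname{Av}_Tw$ satisfies the asserted bound. Finally, $|\mu|_2^2\le Cw$, because $p\le2$ and $\phi*\mu\le\sup\phi$. $\square$

### 4.3 Proof of Theorem 4.1

If $a=0$, then $f<0$ by Lemma 3.4. If $a>0$, then $f=0$ and $a\ge2$ by Lemmas 3.5 and 4.2. By Lemma 3.1, $a=n$ if and only if $\beta<\beta_2$. For $n\le2$ we have $\beta>\beta_2$, so $a<2$, and hence $a=0$.

To treat large $\beta$, fix $1<p<\min(2,1+2/n)$. Choose $\delta>0$ such that $R_\delta=\inf_{B_{2\delta}}R$ satisfies $pR_\delta>R(0)$. The paths which stay in $B_\delta$ up to time $t$ have probability at least $ce^{-C_\delta t}$. Jensen's inequality on this set of paths gives
$$M_t\ge c\exp\big(-C_\delta t+\beta V_t-\tfrac12\beta^2R(0)t\big),$$
where $V_t$ is a centred Gaussian variable with variance at least $R_\delta t$. Therefore
$$\gamma(p)\ge-pC_\delta+\tfrac12p\beta^2\big(pR_\delta-R(0)\big),$$
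which is positive for large $\beta$. Then $a\le n(p-1)<2$, so $a=0$.

Now let $a>0$. By (2.7) and Lemma 4.4, there is $C_2$ such that
$$\mathcal G(\rho)\le C_2\,\Gamma(\tau)^2\tau^{-2}\qquad\text{whenever }\rho\ge C_2\,\Gamma(\tau)^2.\tag{4.7}$$
Since $1-\frac1{2p}\ge\frac12$, the integrand in (4.4) is at most $(1+t)^{p\eta}\sqrt{w\,y(t)}$. Hence
$$\Gamma(\tau)\le\int_0^\tau(1+t)^{p\eta-n(p-1)/4}\,dt .$$

If $a>4$, we can choose $p$ and $\eta$ so that $\Gamma$ is bounded. If $a=n=4$, then $\beta<\beta_2$, and we take $p=2$ and $\eta=0$. The integral in (4.4) is then at most
$$w^{3/4}\int_0^{w^{-1/2}}t^{-1/2}\,dt+\int_{w^{-1/2}}^\infty t^{-2}\,dt=3\sqrt w,$$
so $\Gamma$ is again bounded. Letting $\tau\to\infty$ in (4.7) proves (iii).

If $a\le4$ and $0<b<a$, we can choose $p$ and $\eta$ so that $\Gamma(\tau)\le C\tau^{1-b/4}$. Taking $\tau^{2-b/2}=c\rho$ in (4.7) gives, for large $\rho$,
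$$\mathcal G(\rho)\le C\rho^{-b/(4-b)} .$$
Letting $b\uparrow a$ proves (iv). Together with Lemma 4.2 it proves (ii).

Part (i) is proved at the end of Section 5. In cases (i) and (ii), $\mathcal G$ is positive for large $\rho$. Since $\mathcal G$ is nonincreasing, it is then positive for all $\rho$. $\square$

## 5 Application to vaccination of hot spots and outskirts

In strong disorder the infection gathers in hot spots even without control. It is natural to direct the effort there, since by (2.3) the immediate effect of a control is $\langle\mu_t,u_t\rangle$. We show that, for small rates, this has no effect to first order in the long run.

For small $\varepsilon>0$ define
$$\delta=\big(\log\tfrac1\varepsilon\big)^{-1/4},\qquad H_t=\{x:\ R*\mu_t(x)\ge\delta\}.$$
Thus $H_t$ is the set where the locally averaged share of the infected population is at least $\delta$. Uniform vaccination at rate $\varepsilon$ lowers $\lambda$ by exactly $\varepsilon$, and no control $u\le\varepsilon$ lowers it by more.

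**Theorem 5.1 (Hot spots and outskirts).** *Assume that $f<0$. This holds for every $\beta>0$ if $n\le2$, and more generally if $a=0$ and $\beta\ne\beta_2$. Then the following statements hold as $\varepsilon\to0$.*

(a) *Every admissible control with $u\le\varepsilon\mathbf 1_{H_t}$ satisfies*
$$\lambda(u)\ge\lambda(0)-C\varepsilon\delta .$$
*There is such a control which reaches almost all infected individuals, in the sense that $\liminf_T\operatorname{Av}_T\mu(\{u=\varepsilon\})\ge1-o(1)$.*

(b) *There is an admissible control $u=\varepsilon\mathbf 1_{O_t}$, with $O_t\cap H_t=\emptyset$, such that*
$$\mu_t(O_t)\le\big(\log\tfrac1\varepsilon\big)^{-c}\quad\text{for all }t,\qquad\text{and}\qquad\lambda(u)\le\lambda(0)-\varepsilon+o(\varepsilon).$$

The proof rests on two facts. The present population is concentrated, while the best prediction of where the ancestors of the future population are located is spread out. The first fact is a controlled version of the pure atomicity theorem of Bates & Chatterjee [3].

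**Lemma 5.2.** *Let $f<0$. There is $c_1>0$ such that, as $(\varepsilon,\delta')\to(0,0)$,*
$$\limsup_{T\to\infty}\operatorname{Av}_T\mathbf 1\big\{\mu(\{R*\mu<\delta'\})>(\delta')^{c_1}\big\}\longrightarrow0,$$
*uniformly over admissible controls $u\le\varepsilon$.*

*Proof.* Let $\nu$ be a probability measure. By (3.1), $\mathbb E|Z_t\nu|_2^2\le e^{Ct}|\kappa_t*\nu|_2^2\le e^{Ct}|\nu|_2^2$. Hence $\operatorname{Var}M_s(\nu)\le e^{Cs}|\nu|_2^2$ for $s\ge1$. Using $-\log x\le|1-x|/x$ and (2.5), we get
$$h_s(\nu)\ge-e^{C_3s}|\nu|_2\qquad(s\ge1),$$
where we may assume that $C_3\ge|f|$. Put
$$s=\frac{\log(1/\delta')}{4C_3},\qquad c_1=\frac{|f|}{8C_3}\le\frac18,\qquad\text{so that}\quad(\delta')^{c_1}=e^{fs/2}.$$

Suppose that $A=\{R*\mu<\delta'\}$ has $\mu(A)>(\delta')^{c_1}$. Then $\nu=\mu(\cdot\mid A)$ satisfies $|\nu|_2^2\le(\delta')^{1-c_1}$, so $e^{C_3s}|\nu|_2\le1$. Since $\mu\ge e^{fs/2}\nu$, we obtain
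$$h_s(\mu)\ge\tfrac12fs-1 .$$
For every probability measure $\mu$ we have, in any case, $h_s(\mu)\ge h_s(\delta_0)=fs-o(s)$.

Put $\ell(t)=\mathbb E\log|Y_t|-\alpha t$. Since $0\le u\le\varepsilon$,
$$\ell(t)\le h_t(\xi),\qquad\ell(t+s)-\ell(t)\ge-\varepsilon s+\mathbb Eh_s(\mu_t).$$
Averaging over $t\in[0,T]$ gives $\limsup_T\operatorname{Av}_Th_s(\mu)\le(f+\varepsilon)s$. If $\pi$ denotes the upper limit in the lemma, it follows that
$$(f+\varepsilon)s\ge h_s(\delta_0)+\pi\big(\tfrac12fs-1-h_s(\delta_0)\big).$$
Thus $\pi\le(\varepsilon+o(1))/(\frac12|f|-o(1))$, where $o(1)$ refers to $s\to\infty$. $\square$

The second fact follows from a sublinear variance bound. We use the averaging argument of Benjamini, Kalai & Schramm [4]; see [2, 7] for polymers. Here the bound has to be uniform in both the initial measure and the horizon.

**Lemma 5.3.** *Let $\nu$ be a probability measure, let $T\ge K\ge2$, and let $\mathbf Q$ be as in (2.8). Put $m_t=\mathbb E[\mathbf Q(X_t\in\cdot)\mid\mathcal F_t]$. Then*
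$$\mathbb E\int_0^K|m_t|_2^2\,dt\le\frac{CK}{\log K}.$$

*Proof.* Put $F(\nu)=\mathbb E[\log M_T(\nu)\mid\mathcal F_K]$. By (2.8) and the Clark–Ocone formula,
$$\operatorname{Var}F(\nu)=\beta^2\,\mathbb E\int_0^K|m_t|_2^2\,dt,\qquad\|F(\nu)-h_T(\nu)\|_4\le C\sqrt K .$$
The variables $F(\nu)$ and $F(\nu^z)$ have the same mean, and both are at most $F(\nu+\nu^z)$. By Lemma 2.1(i),
$$\|F(\nu)-F(\nu^z)\|_1\le2\big(h_T(\nu+\nu^z)-h_T(\nu)\big)\le C(1+|z|^2).$$
Let $L=K^{1/8}$. Interpolating between $L^1$ and $L^4$ gives
$$\|F(\nu)-F(\nu^z)\|_2^2\le CL^{4/3}K^{2/3}=CK^{5/6}\qquad(|z|\le L).$$
It therefore suffices to bound the variance of the average $\overline F$ of $F(\nu^z)$ over $z\in B_L$.

Put $g_{t,x}=D_{t,x}\overline F$ for $t\le K$. By (2.8) and translation invariance,
$$0\le g_{t,x}\le C,\qquad\int\mathbb Eg_{t,x}\,dx=\beta,\qquad\mathbb Eg_{t,x}\le CL^{-n}.$$
Let $(T_s)$ be the Ornstein–Uhlenbeck semigroup. The chaos expansion gives
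$$\operatorname{Var}\overline F=2\int_0^\infty e^{-2s}\int_0^K\!\!\int\|T_sg_{t,x}\|_2^2\,dx\,dt\,ds .$$
By Nelson's hypercontractivity theorem [20],
$$\|T_sg_{t,x}\|_2^2\le\|g_{t,x}\|_{1+e^{-2s}}^2\le C\,(\mathbb Eg_{t,x})^{1+\tanh s}.$$
Hence
$$\operatorname{Var}\overline F\le CK\int_0^\infty e^{-2s}L^{-n\tanh s}\,ds\le\frac{CK}{\log K}.\qquad\square$$

*Proof of Theorem 5.1.* Let $u\le\varepsilon$ be admissible. Put $K=\varepsilon^{-1/2}$ and divide time into the blocks $I_k=[kK,(k+1)K)$. By (2.3), $\mathbb E\log|Y_T|$ is Lipschitz in $T$, so it suffices to consider multiples $T$ of $K$.

For $t\in I_k$ put
$$\mu_t^\circ=\frac{Z_{kK,t}\,\mu_{kK}}{|Z_{kK,t}\,\mu_{kK}|},\qquad H_t^\circ=\{R*\mu_t^\circ\ge\delta/2\}.$$
By (2.4), $\frac12\mu_t^\circ\le\mu_t\le2\mu_t^\circ$ for small $\varepsilon$. Hence $H_t\subset H_t^\circ$. The measure $\mu_t^\circ$ involves the control only on earlier blocks. So a control may be defined in terms of $\mu_t^\circ$, block by block.

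Let $\mathbf Q_k$ be the ancestral law of (2.8) on $[kK,T]$, started from $\mu_{kK}$. For $t\in I_k$ put $m_t=\mathbb E[\mathbf Q_k(X_t\in\cdot)\mid\mathcal F_t]$.

Switch the control on one block at a time, in increasing order. By (2.2), switching on the block $I_k$ changes $\log|Y_T|$ by
$$\log\mathbf Q_k\Big[\exp\Big(-\int_{I_k}u(t,X_t)\,dt\Big)\Big]=-\mathbf Q_k\Big[\int_{I_k}u(t,X_t)\,dt\Big]+O(\varepsilon^2K^2).$$
Take expectations, use that $u$ is adapted, and sum over $k$. This gives
$$\frac1T\,\mathbb E\log|Y_T|=\alpha+\frac{h_T(\xi)}T-\operatorname{Av}_T\langle m,u\rangle+O(\varepsilon^{3/2}).\tag{5.1}$$

Moreover,
$$m_t(H_t^\circ)\le\frac2\delta\langle m_t,R*\mu_t^\circ\rangle\le\frac C\delta\,|m_t|_2 .$$
Apply Lemma 5.3 on each block, conditionally on $\mathcal F_{kK}$. Since $\log K=\frac12\delta^{-4}$, we get
$$\operatorname{Av}_Tm(H^\circ)\le\frac C{\delta\sqrt{\log K}}\le C\delta .\tag{5.2}$$

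(a) If $u\le\varepsilon\mathbf 1_{H_t}$, then $\langle m_t,u_t\rangle\le\varepsilon\,m_t(H_t^\circ)$. The bound follows from (5.1) and (5.2). For the example, take
$$u=\varepsilon\,\mathbf 1\{R*\mu_t^\circ\ge2\delta\}.$$
This control vanishes outside $H_t$ and equals $\varepsilon$ on $\{R*\mu_t\ge4\delta\}$. Now apply Lemma 5.2 with $\delta'=4\delta$.

(b) Define
$$O_t=\begin{cases}\mathbb R^n\setminus H_t^\circ&\text{if }\mu_t^\circ(\mathbb R^n\setminus H_t^\circ)\le2\delta^{c_1},\\ \emptyset&\text{otherwise,}\end{cases}$$
and take $u=\varepsilon\mathbf 1_{O_t}$. Then $O_t\cap H_t=\emptyset$, and $\mu_t(O_t)\le4\delta^{c_1}\le(\log\frac1\varepsilon)^{-c}$ for small $\varepsilon$.

In the second alternative we have $\mu_t(\mathbb R^n\setminus H_t)>\delta^{c_1}$. By Lemma 5.2 this occurs with long-run expected frequency $o(1)$. Together with (5.2), this gives $\liminf_T\operatorname{Av}_Tm(O)\ge1-o(1)$. The claim follows from (5.1). $\square$

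*Proof of Theorem 4.1(i).* By Lemma 3.4, Theorem 5.1 applies. For small $\varepsilon$, the control in part (b) satisfies
$$J_\rho(u)\le\lambda(0)-\frac\varepsilon2+\frac\rho2\,\varepsilon^2\big(\log\tfrac1\varepsilon\big)^{-c}.$$
Choose $\varepsilon=(\log\rho)^c/(4\rho)$. For large $\rho$ the right side is at most $\lambda(0)-\varepsilon/4$. Hence
$$\mathcal G(\rho)\ge\frac{(\log\rho)^c}{16\rho}-\frac1{2\rho}\ge\frac{(\log\rho)^{c/2}}\rho$$
for large $\rho$. $\square$

**Remark 5.4.** In particular, on the line and in the plane, the ratio between the best improvement from targeted vaccination and the best improvement from uniform vaccination tends to infinity with the price, for every $\beta>0$. We have not determined the true order of $\mathcal G$ in strong disorder. The intensity $\beta=\beta_2$ for $n\ge3$ is not covered, and we have not decided whether $\mathcal G$ eventually vanishes when $a=4<n$.
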